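# Reflect and Average: A Short Proof of Kernelization for Asymmetric Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformation between two feature spaces can be far too large to store, while the loss used to learn it involves only finitely many points. Kulis, Saenko and Darrell stated that, for convex regularizers built from singular values, such a transformation can be found by solving a small problem over the two kernel matrices. We prove this theorem in a few lines from one classical fact: an orthogonal projection is the average of the identity and a reflection. The proof needs no singular value inequality, no monotonicity of the penalties and no completion of bases. It allows arbitrary losses and multiple optima, and it dispenses with one of the original hypotheses.

## 1. Introduction

In domain adaptation, a source point $\boldsymbol x$ and a target point $\boldsymbol y$ may have different dimensions. Kulis, Saenko and Darrell [6] compare them through a learned similarity $\boldsymbol x^TW\boldsymbol y$. Their main result [6, Theorem 3.2] recovers the best $W$ from a problem whose size depends only on the number of training points. This is what permits the use of non-linear kernels.

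The substance of the theorem is that nothing is lost by discarding the part of $W$ outside the spans of the data. The loss does not see that part, so the only question is whether discarding it can raise the regularizer. The usual answer follows each singular value through the projection.

In this paper we change the sign of the unwanted part. A sign change is an orthogonal map, so it leaves every singular value fixed. Averaging the result with $W$ cancels the unwanted part, and convexity says that the average costs no more than $W$. Doing this once in each domain proves the theorem.

Section 2 reviews earlier arguments. Section 3 states the results, and Section 4 compares the proofs and tests the hypotheses on small examples. All proofs are in Appendix A.

## 2. Related Work

Projecting onto the span of the data is the standard way to prove a representer theorem [7]. For matrices, the closest result is that of Abernethy, Bach, Evgeniou and Vert [1, Section 4.2], which predates [6]. They treat sums of non-decreasing functions of the singular values, using the fact that a projection increases no singular value. Argyriou, Micchelli and Pontil [2] obtain representer theorems through von Neumann's description of orthogonally invariant norms. Recently, Deng, Li and Zhang [4, Lemma 3.6 and Proposition 3.7] carried out the same projection step for a related problem, using Ky Fan norms and weak majorization.

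The closest work in method is that of Warmuth, Kotłowski and Zhou [8], who characterize kernelizable algorithms by orthogonal invariance. As we recall it, their argument expands the parameter matrix in bases adapted to the data and eliminates coefficients by reflections, and it covers regularized problems whose minimizer is unique. The use of reflections for kernelization should be credited to them.

Averaging over sign changes is also classical. It is the standard proof of the pinching inequality for invariant norms (see Bhatia [3]), and Lemma 3.1 below is an instance of that device. Our contribution is the observation that this one step proves the whole theorem of [6].

## 3. Kernelization by Reflection

### 3.1. Background: The Two Problems

Let the columns of $X\in\mathbb R^{d_A\times n_A}$ and $Y\in\mathbb R^{d_B\times n_B}$ be the source and target points. Throughout, as in [6], the kernel matrices $K_A=X^TX$ and $K_B=Y^TY$ are positive definite. The original problem and the kernel problem are

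$$\min_{W\in\mathbb R^{d_A\times d_B}}F(W),\qquad F(W)=r(W)+\lambda\sum_i c_i(X^TWY),\tag{1}$$

$$\min_{L\in\mathbb R^{n_A\times n_B}}G(L),\qquad G(L)=r(L)+\lambda\sum_i c_i(K_A^{1/2}LK_B^{1/2}).\tag{2}$$

The losses $c_i$ are arbitrary real-valued functions. The regularizer is $r(M)=\sum_j r_j(\sigma_j(M))$, where $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values of $M$ and $r_j:[0,\infty)\to\mathbb R$.

Subtracting $r_j(0)$ from $r_j$ shifts each objective by a constant, so we take $r_j(0)=0$. Then $r(M)$ depends only on the nonzero singular values of $M$, whatever its size.

### 3.2. Kernelization Analysis

We need one inequality (proof in Appendix A).

**Lemma 3.1.** *If $r$ is convex, then $r(PWQ)\le r(W)$ for every $W$ and all orthogonal projections $P$ on $\mathbb R^{d_A}$ and $Q$ on $\mathbb R^{d_B}$.*

To apply it, put
$$U=XK_A^{-1/2},\qquad V=YK_B^{-1/2}.$$
Then $U^TU=I$ and $V^TV=I$, so $UU^T$ and $VV^T$ are orthogonal projections. With these two projections, the lemma lets us pass between the problems in both directions (proof in Appendix A).

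**Theorem 3.2.** *Let $r$ be convex.*

*(i) If $L^*$ is optimal for (2), then $UL^*V^T$ is optimal for (1).*

*(ii) If $W^*$ is optimal for (1), then $U^TW^*V$ is optimal for (2).*

*In particular, if (1) has a unique optimal solution $W^*$, then (2) has a unique optimal solution $L^*$, and*
$$W^*=XK_A^{-1/2}L^*K_B^{-1/2}Y^T.$$

The last sentence contains both Lemma 3.1 and Theorem 3.2 of [6]. Those statements speak of "the" optimal solution, and the displayed identity can hold for all optimal pairs only if $W^*$ is unique. Parts (i) and (ii) give the equivalence of the two problems without uniqueness.

The further hypothesis of [6], that each $r_j$ is minimized at $0$, is not used. Neither is finiteness of $d_A$ and $d_B$. For $r_j\ge0$, the same proof applies to compact operators $W$ between Hilbert spaces, with $r$ valued in $[0,\infty]$. This covers the Gaussian kernel used in [6].

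### 3.3. A Supplement on Ties

Theorem 3.2 leaves open whether, in case of ties, (1) can have further optima outside the spans of the data. The unused hypothesis excludes them. We record this for completeness. Its proof follows the known singular value argument of [1], and Theorem 3.2 does not depend on it.

**Proposition 3.3.** *Let $r$ be convex, and let $0$ be the only global minimizer of each $r_j$. Then every optimal solution of (1) equals $ULV^T$ for an optimal solution $L$ of (2).*

## 4. Comparisons and Examples

**The original proof.** The appendix of [6] sorts the singular vectors of $W$ into those in the span of the data and those orthogonal to it. These cases are not exhaustive. For $X=(1,0)^T$, $Y=1$ and $W=(1,1)^T$, the left singular vector belongs to neither. That the dichotomy holds at an optimum is essentially the claim to be proved. Lemma 3.1 replaces this step.

**Competing proofs.** A complete proof along the lines of [1] needs two facts. The first is $\sigma_j(PWQ)\le\sigma_j(W)$ for every $j$, which rests on the min–max theorem. The second is that each $r_j$ is non-decreasing, which [6] does not assume and which must therefore be derived. One midpoint inequality replaces both. It likewise replaces the gauge functions of [2] and the majorization of [4]. Compared with the invariance argument of [8], we use one reflection per domain, with no adapted bases and no uniqueness assumption.

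The comparison concerns the theorem of [6] only. The results of [1] and [8] also cover non-convex regularizers.

**Ties do occur.** Take $X=Y=1$, $r(w)=|w|$, $\lambda=1$ and the single loss $c(z)=|z-1|$. The hypotheses of [6] on the kernels and the regularizer hold, and both problems have solution set $[0,1]$. So arbitrary optima $W^*$ and $L^*$ need not correspond, although (i) and (ii) hold.

**Convexity cannot simply be dropped from (i).** Take $X=(1,0)^T$, $Y=1$, $\lambda=1$ and $c(z)=3(z-1)^2$. Let $r_1(0)=0$, $r_1(2)=1$, and $r_1(t)=2$ for all other $t$. Then (2) has the unique optimum $L^*=1$, and $F(UL^*V^T)=2$. However, $F((1,\sqrt3)^T)=1$.

## 5. Conclusion

We derived the kernelization theorem of [6] by averaging a matrix with its reflection, once in each domain. The proof uses only two properties of the regularizer: it is convex, and it is determined by the nonzero singular values. It therefore applies unchanged to any such regularizer, including those that are not sums, such as the squared trace norm.

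## References

[1] J. Abernethy, F. Bach, T. Evgeniou, and J.-P. Vert. A new approach to collaborative filtering: Operator estimation with spectral regularization. *Journal of Machine Learning Research*, 10:803–826, 2009. arXiv:0802.1430.

[2] A. Argyriou, C. A. Micchelli, and M. Pontil. On spectral learning. *Journal of Machine Learning Research*, 11:935–953, 2010.

[3] R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107:602–608, 2000.

[4] S. Deng, X. Li, and Y. Zhang. Exact low-dimensional reformulations for regularized spectral approximation. arXiv:2608.27052, 2026.

[5] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[6] B. Kulis, K. Saenko, and T. Darrell. What you saw is not what you get: Domain adaptation using asymmetric kernel transforms. In *Proc. CVPR*, 2011.

[7] B. Schölkopf, R. Herbrich, and A. J. Smola. A generalized representer theorem. In *Proc. COLT*, 2001.

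[8] M. K. Warmuth, W. Kotłowski, and S. Zhou. Kernelization of matrix updates, when and how? In *Proc. ALT*, 2012.

## A. Appendix: Proofs

### A.1. The Main Theorem

**Proof of Lemma 3.1:** The matrix $R=2P-I$ is orthogonal, so $r(RW)=r(W)$. By convexity,
$$r(PW)=r\big(\tfrac12W+\tfrac12RW\big)\le r(W).$$
The same step on the right, with $2Q-I$, gives $r(PWQ)\le r(PW)$. ∎

**Proof of Theorem 3.2:** Since $X^TWY=K_A^{1/2}(U^TWV)K_B^{1/2}$, the loss of $W$ in (1) equals the loss of $U^TWV$ in (2). Since $U$ and $V$ preserve inner products, $ULV^T$ and $L$ have the same nonzero singular values, so $r(ULV^T)=r(L)$. In particular, by the lemma, $r(U^TWV)=r(UU^TWVV^T)\le r(W)$. Together with $U^T(ULV^T)V=L$, these facts give, for all $L$ and $W$,
$$F(ULV^T)=G(L),\qquad G(U^TWV)\le F(W).$$

(i) For every $W$, we have $F(UL^*V^T)=G(L^*)\le G(U^TWV)\le F(W)$.

(ii) For every $L$, we have $G(U^TW^*V)\le F(W^*)\le F(ULV^T)=G(L)$.

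If $W^*$ is the unique optimum of (1), then (2) has an optimum by (ii). Any such optimum $L^*$ satisfies $UL^*V^T=W^*$ by (i), and hence equals $U^TW^*V$. ∎

### A.2. The Supplement

**Proof of Proposition 3.3:** We first show that each $r_j$ is strictly increasing. Fix $0\le s<t$. For $z\in[0,t]$, the $d_A\times d_B$ diagonal matrix with diagonal $(t,\dots,t,z,0,\dots,0)$, where $z$ is in position $j$, has regularizer $r_j(z)$ plus a constant. So $r_j$ is convex on $[0,t]$. As $r_j(t)>r_j(0)=0$, we get $r_j(s)\le(s/t)\,r_j(t)<r_j(t)$.

Now let $W$ be optimal for (1), and put $P=UU^T$, $Q=VV^T$ and $W'=PWQ$. The matrices $W$ and $W'$ have the same loss, so $r(W)\le r(W')$. The min–max formula [5, Section 3.1],
$$\sigma_j(M)=\max_{\dim E=j}\ \min_{\boldsymbol v\in E,\ \|\boldsymbol v\|=1}\|M\boldsymbol v\|,$$
shows that a projection on the left increases no singular value. By transposition, neither does a projection on the right. Thus $\sigma_j(W')\le\sigma_j(W)$ for all $j$, and strict monotonicity forces equality throughout. Hence $\|W'\|_F=\|W\|_F$.

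The map $M\mapsto PMQ$ is an orthogonal projection for the Frobenius inner product, so equality of norms gives $W=W'=U(U^TWV)V^T$. Finally, $U^TWV$ is optimal for (2) by Theorem 3.2(ii). ∎
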